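# Reward-Only Safety in Shared Environments: When the Minmax Penalty Exists, and the Exact Rate When It Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent can be made safe by one sufficiently large penalty at unsafe states, whatever its task. The threshold is the *Minmax penalty* of Nangue Tasse et al. (2023). We ask what becomes of it when $n$ agents with different tasks share an environment and each pays a penalty $\lambda$ for any failure. Tasks may include choices that affect rewards but not dynamics. We answer this for every finite environment in which all policies terminate. In the worst case over tasks, the excess failure probability of the safest equilibrium is either eventually zero, or of exact order $\lambda^{-\kappa/(\kappa-1)}$ for an integer $2\le\kappa\le n$, or bounded away from zero. An explicit invariant of the dynamics decides the case and gives $\kappa$. In particular, a Minmax penalty exists exactly when, at every state, some connected component of the safe joint actions is a product set. We also show that a mediator always restores a finite penalty, and give a graph criterion for two agents with fixed action sets and a finite horizon.

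## 1 Introduction

Reward-only safe reinforcement learning (RL) separates safety from the task. Nangue Tasse et al. (2023) propose a penalty for unsafe states that depends only on the reward range and on the diameter and controllability of the environment. It is designed so that optimal policies minimise the probability of failure for *every* task. A designer can therefore set the penalty once, before knowing what the agent will be asked to do.

Many failures, however, involve several agents. Two vehicles collide, or too many robots drive onto one bridge. The natural extension is to charge the penalty to everyone whenever a failure occurs. No agent can then pass the cost to another, and as the penalty grows their objectives become almost identical. One might expect a large enough penalty to support at least one safe equilibrium.

This can fail for two agents in a deterministic environment that lasts one step. We therefore ask: *which shared environments have a Minmax penalty, and how much safety does a penalty buy in the others?*

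Our contributions are: (i) **The exact rates**: we determine the order of the residual failure probability in every finite terminating environment, and hence which ones have a Minmax penalty; (ii) **Recovering the penalty**: we show that a mediator restores a diameter-over-controllability bound for any number of agents, and we settle the two-agent finite-horizon case with fixed action sets; (iii) **Examples**: we show that every case of the classification occurs in simple traffic problems.

## 2 Background

A *shared environment* has $n\ge2$ agents, a finite state set $\mathcal S$, absorbing states $\mathcal G\subset\mathcal S$ and unsafe states $\mathcal G^!\subset\mathcal G$. Agent $i$ has a finite action set $A_i$. A joint action $a\in A=\prod_iA_i$ leads from $s$ to $s'$ with probability $P(s'|s,a)$.

We assume that every deterministic stationary joint policy reaches $\mathcal G$ almost surely. The *diameter* $D$ is the largest expected absorption time of such a policy. It also bounds the expected absorption time of randomised and history-dependent policies (Bertsekas and Tsitsiklis, 1991).

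Let $p^*(s)$ be the least probability of reaching $\mathcal G^!$ from $s$ when all agents are controlled centrally. At an internal state, the *risk* of a joint action is
$$c(s,a)=\sum_{s'}P(s'|s,a)\,p^*(s')-p^*(s)\in[0,1],$$
and $a$ is *safe at $s$* if $c(s,a)=0$. Every internal state has a safe joint action. Let $C$ be the least positive risk, with $C=1$ if there is none. This is a one-step analogue of the controllability of Nangue Tasse et al. (2023).

By telescoping up to the absorption time $T$, the *excess failure probability* of a joint policy $\pi$ is
$$e^\pi(s):=P^\pi_s(s_T\in\mathcal G^!)-p^*(s)=\mathbb E^\pi_s\sum_{t<T}c(s_t,a_t).\tag{1}$$
We call $\pi$ *safe* if $e^\pi\equiv0$.

A *task* gives each agent a finite set $Y_i$ of *side choices* and a reward $R_i(s,a,y,s')\in[-1,1]$ for $s'\notin\mathcal G^!$, where $y\in\prod_iY_i$. Side choices are made simultaneously with actions and do not affect the dynamics. An example is the price that a delivery robot quotes while it drives. A task is *plain* if every $Y_i$ is a singleton. With *penalty* $\lambda>0$, each transition into $\mathcal G^!$ pays $-\lambda$ to every agent.

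A policy of agent $i$ maps internal states to distributions on $A_i\times Y_i$, and agents randomise independently. A joint policy is an *equilibrium* if each agent's policy maximises its own undiscounted return from every state, given the other policies. The set of equilibria is non-empty and compact.

## 3 Avoiding Unsafe States Together

We cannot ask that all equilibria be safe, since agents can miscoordinate even when all task rewards are zero. We ask only for one safe equilibrium, which makes our lower bounds as strong as possible.

**Definition 1 (Residual Risk).** The residual risk of a penalty $\lambda$ is
$$\rho(\lambda)=\sup_{\text{tasks}}\ \min_{\text{equilibria }\pi}\ \max_s e^\pi(s).$$
The environment *has a Minmax penalty* if $\rho(\lambda)=0$ for all large $\lambda$.

To see the difficulty, consider the *lanes* environment. Two agents each choose a lane in $\mathbb Z_m$, and the episode ends. They crash if they choose the same lane, so $D=C=1$. Give each agent reward $1$ if the other takes the next lane, and $0$ otherwise. For $m=3$ this is a variant of the game of Shapley (1964).

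Against a mixed action $x$, lane $j$ earns $x(j+1)-\lambda x(j)$. If $x$ misses a lane, some lane earns a positive amount. So in all cases every best reply $j$ has $x(j+1)>0$. The supports of an equilibrium therefore satisfy $X_1+1\subseteq X_2$ and $X_2+1\subseteq X_1$. For odd $m$ both are full, and indifference forces uniform play. The agents then crash with probability $1/m$ *for every penalty*.

The obstruction lies in how the safe joint actions fit together. Independent randomisation is always supported on a *box*, by which we mean a product $\sigma=\prod_i\sigma_i$ of non-empty sets $\sigma_i\subseteq A_i$. Its dimension is $\sum_i(|\sigma_i|-1)$.

**Definition 2 (Convention).** Two joint actions that are safe at $s$ are adjacent if they differ for exactly one agent. A *convention* at $s$ is a connected component $K$ of the safe joint actions. Its Euler characteristic is
$$\chi(K)=\sum_{\text{boxes }\sigma\subseteq K}(-1)^{\dim\sigma}.$$

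This is the usual Euler characteristic of the space $|K|$ of independent mixed actions supported in $K$. We also need to know how many individually harmless deviations can combine into an unsafe one.

**Definition 3 (Conflict).** A *conflict of order $k\ge2$* in $K$ is a pair of joint actions $(a,b)$ with $a\in K$, differing for exactly $k$ agents, such that $b$ is the only unsafe member of $\prod_i\{a_i,b_i\}$. Let $\operatorname{ord}(K)$ be the largest order of a conflict in $K$, or $1$ if there is none.

A convention has order $1$ exactly when it is a box (Lemma 1), and then $\chi(K)=1$.

**Definition 4 (Conflict Number).** With $\min\emptyset=\infty$, the conflict number of the environment is
$$\kappa=\max_{s\notin\mathcal G}\ \min\{\operatorname{ord}(K):K\text{ is a convention at }s,\ \chi(K)\ne0\}.$$

Thus $\kappa\in\{1,\dots,n,\infty\}$, and it depends only on which joint actions are safe.

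**Theorem 1 (Safety Rates).** *For every shared environment there are constants $c_1,c_2>0$ such that:*

1. *If $\kappa=1$, then $\rho(\lambda)=0$ for all $\lambda\ge2D/C$.*
2. *If $2\le\kappa\le n$, then $c_1\lambda^{-\kappa/(\kappa-1)}\le\rho(\lambda)\le c_2\lambda^{-\kappa/(\kappa-1)}$ for all $\lambda\ge1$.*
3. *If $\kappa=\infty$, then $\rho(\lambda)\ge c_1$ for all $\lambda\ge1$.*

*In cases 2 and 3, a single task gives the lower bound for all $\lambda\ge1$.*

So a Minmax penalty exists if and only if every state has a convention that is a box. For one agent every convention is a box, which explains why the difficulty does not arise there. In case 2, the penalty needed for excess risk $\varepsilon$ has exact order $\varepsilon^{-(1-1/\kappa)}$.

The exponent has a simple explanation. Suppose $k$ agents each want to make their part of a conflict. An agent is deterred only if the other $k-1$ all deviate with probability of order $1/\lambda$. If each deviates with probability $\lambda^{-1/(k-1)}$, all $k$ do so with probability $\lambda^{-k/(k-1)}$. The main work, done in Appendix A, is to build one task that removes *every* equilibrium safer than this.

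## 4 Recovering the Minmax Penalty

There are two natural ways to seek a finite penalty when $\kappa>1$. We can help the agents coordinate, or we can restrict their tasks.

A *mediator* draws a joint choice from a distribution $\mu(s)$ at each step and privately recommends to each agent its own part. It has no power of enforcement. We call $\mu$ a *correlated equilibrium* (Aumann, 1974) if obeying is optimal for every agent from every state.

**Theorem 2 (Mediated Safety).** *In every shared environment, every task has a safe correlated equilibrium whenever $\lambda\ge2D/C$.*

The bound has no further dependence on the number of agents or actions. Its constant is best possible, even when only one agent has a choice. Let that agent choose between a safe path of $D$ steps with rewards $-1$, and a path of $D$ steps with rewards $+1$ whose first step fails with probability $C$. Safety then requires $\lambda\ge(2-C)D/C$.

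For the second approach, take two agents and only plain tasks. The safe joint actions at a state are the edges of a bipartite graph on $A_1\sqcup A_2$. Call a convention *tree-like* if the vertices of each of its cycles span a complete bipartite subgraph.

**Theorem 3 (Plain Tasks).** *Let $n=2$, and suppose no internal state can be visited twice. If every internal state has a tree-like convention, then every plain task has a safe equilibrium for all $\lambda\ge2D/C$. Otherwise, some plain task has no safe equilibrium for any $\lambda>0$.*

## 5 Examples

The following environments are deterministic and last one step. All have $D=C=1$, so these two quantities cannot distinguish them.

### 5.1 Does more room make agents safer?

With two lanes, the conventions are two single joint actions. With $m\ge3$ lanes there is one convention, of order $2$. Its boxes are the ordered pairs of disjoint non-empty sets of lanes, and inclusion–exclusion gives $\chi=1+(-1)^m$. Theorem 1 yields the following.

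| Lanes | $\kappa$ | Residual risk |
|---|---|---|
| $2$ | $1$ | $0$ for $\lambda\ge2$ |
| $4,6,8,\dots$ | $2$ | $\Theta(\lambda^{-2})$ |
| $3,5,7,\dots$ | $\infty$ | $\Theta(1)$ |

Adding a third lane therefore destroys a guarantee that two lanes provide.

### 5.2 Does every rate occur?

Let each of $n$ agents cross a bridge or wait. The bridge collapses if at least $k$ cross, where $2\le k\le n$. There is one convention $K$, and $|K|$ is star-shaped about the point where everyone waits, so $\chi(K)=1$.

In a conflict $(a,b)$, undoing any one deviation makes $b$ safe. Hence $b$ has exactly $k$ crossing agents and only they can be deviators. Taking $a$ to be "everyone waits" gives order $k$. Thus $\kappa=k$ and $\rho(\lambda)=\Theta(\lambda^{-k/(k-1)})$.

### 5.3 Do side choices matter?

They do. For the bridge with $n=k=2$, the safe graph is a path, so Theorem 3 gives a finite penalty for plain tasks. Now give each agent two interchangeable ways of waiting. The graph becomes $K_{3,3}$ minus an edge, which is not tree-like, and the finite penalty is lost. Theorem 1 describes the guarantees that survive such repetition of actions. Its lower bounds can equally be read as bounds for plain tasks in environments with repeated actions.

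## 6 Limitations

**Equilibria and learning:** We determine which stationary equilibria exist. We do not show that independent learners find the safest one. The lower bounds apply to any learning process whose joint policy converges to an equilibrium, but we do not treat history-dependent equilibria.

**Scope of the model:** We assume that all policies terminate. This covers finite horizons, and discounting when it is modelled as termination, but excludes the improper policies that Nangue Tasse et al. (2023) allow. For plain tasks, the upper bounds of Theorem 1 always hold, but we have an exact criterion only in the setting of Theorem 3. The constants $c_1,c_2$ are not optimised.

## 7 Related Work

**Penalties for one agent:** Finite penalty thresholds were obtained for dead ends by Kolobov et al. (2012) and for viability by Massiani et al. (2021). Nangue Tasse et al. (2023, 2026) develop the reward-only approach and learn the penalty online. Our question comes from their requirement that one penalty serve all tasks. Our proofs do not use their bounds.

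**Robust equilibria:** A large shared penalty turns a task into a small perturbation of a common-interest game, so this is the closest literature. Demichelis and Ritzberger (2003) show that the index of an asymptotically stable equilibrium component is its Euler characteristic. Balkenborg and Vermeulen (2016) study minimal diversity games, which include the lanes game, and show that strategic stability depends on the dimension of the efficient component. The parity effect in Section 5.1 is theirs in qualitative form.

Govindan and Wilson (2005) remove components of index zero by perturbing games with duplicate strategies, where the enlarged game may depend on the size of the perturbation. Govindan et al. (2023) also prescribe the surviving equilibria, and Pahl and Pimienta (2024) remove the dependence for generic two-player extensive-form games. These results concern whether *nearby* equilibria survive, and they anticipate the role of $\chi$ here. They do not say whether exactly safe equilibria survive or how fast the risk decays. The index cannot decide this, since a box and every bridge of Section 5.2 all have $\chi=1$. To our knowledge, the conflict order, the matching rates and the criteria for a finite penalty are new.

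**Proof ideas:** Our index computation follows Demichelis and Ritzberger (2003). Having agents report each other's strategies follows Govindan and Wilson (2005), and we use the scoring rule of Brier (1950). The pairs in our tiling form a combinatorial vector field in the sense of Forman (1998). Theorem 2 uses trembles as in Selten (1975).

**Constraints and correlation:** Constrained Markov games impose safety through explicit constraints (Hakami and Dehghan, 2014; Jordan et al., 2024). Morris and Ui (2005) prove robustness for sets of correlated equilibria supported on potential maximisers. Theorem 2 gives exact safety at an explicit penalty, with all deviations allowed.

## 8 Conclusion

Whether a scalar penalty suffices in a shared environment depends on the arrangement of its safe joint actions. One invariant, the conflict number, determines whether the penalty gives exact safety, safety at a specific polynomial rate, or no vanishing guarantee at all. When it falls short, the designer can change the environment so that every state has a box convention, or add a mediator. In both cases a penalty of $2D/C$ supports a safe equilibrium for every task.

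## Appendix A: Proofs of Theoretical Results

### A.1 Stage games

Let $u_i^\pi(s,a,y)$ be agent $i$'s expected total task reward when $(a,y)$ is played at $s$ and $\pi$ is followed afterwards, counting transitions into $\mathcal G^!$ as $0$. Then $|u_i^\pi|\le D$. Write $Pe^\pi(s,a)=\sum_{s'}P(s'|s,a)e^\pi(s')$. Up to the constant $-\lambda p^*(s)$, agent $i$'s action value is
$$q_i^\pi(s,a,y)=u_i^\pi(s,a,y)-\lambda Pe^\pi(s,a)-\lambda c(s,a).\tag{2}$$
When all policies terminate, a policy is optimal exactly when it is greedy for its own action values. So $\pi$ is an equilibrium exactly when each $\pi(s)$ is a Nash equilibrium of the *stage game* (2). The same holds with "correlated" in place of "Nash".

For $t\in[0,1]$, call $\pi$ a *$t$-equilibrium* if each $\pi(s)$ is a Nash equilibrium for the payoffs $t(u_i^\pi/\lambda-Pe^\pi)-c$. Let $Q_t(\pi)$ list the expected payoffs of all pure choices of all agents in these games. On the polytope $\Pi$ of joint policies, define
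$$\Phi_t(\pi)=\operatorname{Proj}_\Pi\big(\pi+\alpha Q_t(\pi)\big),\qquad\alpha>0.$$
This is continuous in $(t,\pi)$, and its fixed points are the $t$-equilibria. Brouwer's theorem at $t=1$ gives an equilibrium. It also does so when the actions at each state are restricted to a box.

Let $x_s$ be the mixed action profile that $\pi(s)$ induces on $A$. Extend $c$ multilinearly and put $F=F(\pi)=\max_sc(s,x_s)$. By (1),
$$F\le\max_se^\pi(s)\le DF.\tag{3}$$
In a $t$-equilibrium, each choice in an agent's support earns that agent's average payoff. Since $|u_i^\pi|\le D$ and $0\le Pe^\pi\le DF$, every action $a_i$ played at $s$ satisfies
$$c(s,a_i,x_{s,-i})\le F+2D/\lambda+DF\le\delta:=2D(F+1/\lambda).\tag{4}$$

### A.2 Proof of Theorem 1: upper bounds

**Lemma 1.** *A convention $K$ has order $1$ if and only if it is a box.*

**Proof.** Suppose $K$ has no conflict. For $a\in K$, let $N_i(a)$ be the set of $b_i$ for which $(b_i,a_{-i})$ is safe. Let $a'\in K$ differ from $a$ only for agent $j$. If $j=i$, then $N_i(a')=N_i(a)$. If $j\ne i$ and $b_i\in N_i(a)$, then $(b_i,a'_{-i})$ is safe, since otherwise it forms a conflict of order $2$ with $a$. By symmetry, $N_i(a')=N_i(a)$ again. So each $N_i$ is constant on $K$, and changing one coordinate at a time gives $K=\prod_iN_i$.

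Conversely, in a conflict $(a,b)$ each $(b_i,a_{-i})$ lies in $K$. If $K$ were a box, it would contain the unsafe $b$. ∎

**Case $\kappa=1$.** Choose a box convention at each state, and take an equilibrium $\pi$ of the game restricted to these boxes. It is safe, so $e^\pi=0$ and its stage payoffs are at least $-D$. A unilateral deviation out of a box is unsafe with certainty, because the box is a whole connected component. It earns at most $D-\lambda C\le-D$. Hence $\pi$ is an equilibrium of the full game. ∎

Now let $N=|A|$. If $c(s,x_s)<C/N$, then the most likely joint actions under $x_s$ are safe, since each has probability at least $1/N$. They form a box, so they lie in one convention, which we call $K_s(\pi)$. The most likely joint actions of a nearby profile are among those of $x_s$. Hence $K_s(\pi)$ is locally constant in $\pi$.

Put $\Lambda=N(4DN/C)^2$, and fix $\theta>0$ with $4D\theta<C/N$ and $\Lambda\theta^{1/(n-1)}<1$. These constants do not depend on the task.

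**Lemma 2.** *Let $2\le k\le n$ and $\lambda>1/\theta$. Let $\pi$ be a $t$-equilibrium with $F\le\theta$ and $\operatorname{ord}K_s(\pi)\le k$ for all $s$. Then $F<1/\lambda$ and $F\le\Lambda\lambda^{-k/(k-1)}$.*

**Proof.** In (4) we have $N\delta/C<1$. Fix $s$, write $x=x_s$, and let $a$ be a most likely joint action. Take any unsafe $b'$ with $x(b')>0$. Among the unsafe members of $\prod_i\{a_i,b'_i\}$, choose $b$ to differ from $a$ on a minimal set $I$ of agents. Then $x(b)\ge x(b')$.

For $i\in I$, inequality (4) gives $Cx(b)/x_i(b_i)\le\delta$. Multiplying these $j=|I|$ inequalities,
$$(\delta/C)^j\ \ge\ x(b)^{j-1}\prod_{i\notin I}x_i(a_i)\ \ge\ x(b)^{j-1}/N.$$
This excludes $j=1$. By minimality, $(a,b)$ is then a conflict in $K_s(\pi)$, so $j\le k$. Therefore
$$x(b')\le(N\delta/C)^{j/(j-1)}\le(N\delta/C)^{k/(k-1)}.$$
Summing over $b'$ and maximising over $s$ gives $F\le\Lambda\max(F,1/\lambda)^{k/(k-1)}$. If $F\ge1/\lambda$, this implies $F\le\Lambda\theta^{1/(n-1)}F<F$, which is impossible. Both claims follow. ∎

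We use two standard facts.

- The fixed-point index on a compact polyhedron is local, is invariant under homotopies with no fixed point on the boundary, and vanishes when there is no fixed point. The total index of a self-map homotopic to the identity is the Euler characteristic (Dold, 1972, Chapter VII).
- A compact semialgebraic set is a polyhedron up to homeomorphism. If $\psi\ge0$ is a polynomial on it, then $\{\psi\le\varepsilon\}$ deformation retracts onto $\{\psi=0\}$ for all small $\varepsilon>0$ (Durfee, 1983; Bochnak et al., 1998).

**Case $2\le\kappa\le n$.** Fix a task and $\lambda>1/\theta$. At each state choose a convention $K_s$ with $\chi(K_s)\ne0$ and order at most $\kappa$. Consider the relatively open set
$$O=\{\pi\in\Pi:F(\pi)<\theta\text{ and }K_s(\pi)=K_s\text{ for all }s\}.$$
By Lemma 2, any fixed point of $\Phi_t$ in the closure of $O$ has $F<1/\lambda<\theta$, so it lies in $O$. Hence $\Phi_0$ and $\Phi_1$ have the same index on $O$.

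The map $\Phi_0$ is a projected gradient step for the polynomial $\psi(\pi)=\sum_sc(s,x_s)$. It does not depend on $\lambda$. Applying Lemma 2 with $\lambda\to\infty$ shows that its fixed points in $O$ form the set $Z=O\cap\{\psi=0\}$.

Take $\alpha$ below the reciprocal of a Lipschitz constant of $\nabla\psi$. Then no step of size in $[0,\alpha]$ increases $\psi$. For small $\varepsilon$, the set $W=O\cap\{\psi\le\varepsilon\}$ is a union of components of $\{\psi\le\varepsilon\}$, and is a compact neighbourhood of $Z$ in $\Pi$. So $\Phi_0$ maps $W$ into itself, and shrinking the step gives a homotopy to the identity within $W$. Its index is therefore $\chi(W)=\chi(Z)$.

Moving all side choices linearly to fixed ones deformation retracts $Z$ onto $\prod_s|K_s|$. Thus the index is $\prod_s\chi(K_s)\ne0$, and $O$ contains an equilibrium. By Lemma 2 and (3), $\rho(\lambda)\le D\Lambda\lambda^{-\kappa/(\kappa-1)}$. Since $\rho\le1$, a larger constant covers $1\le\lambda\le1/\theta$. ∎

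### A.3 Proof of Theorem 1: lower bounds

Let $\kappa\ge2$, and fix a state $s$ attaining the maximum in Definition 4. Every convention at $s$ has Euler characteristic zero or contains a conflict of order at least $\kappa$. Some joint action is unsafe at $s$, so $p^*(s)<1$. We suppress $s$ where possible.

We first partition the safe boxes into tiles. We then turn the tiling into bonuses, realise the bonuses by a task, and bound its equilibria.

**Step 1: tiling.** Consider $n+d$ *slots*. Slot $i\le n$ has the elements of $A_i$ as its *options*. Each of the other $d$ slots is a bit with two options. Options of different slots are regarded as distinct.

In this subsection, a box is a set of options that meets every slot. It is safe if all joint actions in its first $n$ slots are safe, and it then lies over a single convention. Its sign is $(-1)^{|\beta|-n-d}$, where $|\beta|$ is its number of options.

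A *tile* is a set $[\sigma,\tau]=\{\beta\text{ safe}:\sigma\subseteq\beta\subseteq\tau\}$, with $\sigma$ a safe box, of one of two kinds.

- In a *pair*, $\tau$ is safe and has exactly one option more than $\sigma$.
- In a *conflict tile*, there is a conflict $(a,b)$ of order $k\ge\kappa$ such that the action part of $\sigma$ is $\{a_1,\dots,a_n\}$ and $\tau=\sigma\cup\{b_1,\dots,b_n\}$.

There are no conflict tiles when $\kappa=\infty$.

**Lemma 3.** *For some $d$, the safe boxes can be partitioned into tiles.*

**Proof.** The boxes over a convention $K$ have total sign $\chi(K)$, because each bit contributes the factor $1+1-1$. Join two of these boxes if they differ by one option. The resulting graph is connected, and its edges join opposite signs.

A conflict tile contains all boxes between $\sigma$ and $\tau$ except $\tau$. Its total sign is therefore $-(-1)^k\operatorname{sign}(\sigma)$. For large $d$ there are arbitrarily many bit parts of either sign. So over each $K$ we can choose $|\chi(K)|$ conflict tiles, with distinct bit parts, whose total sign is $\chi(K)$. The uncovered boxes over each convention now have total sign zero.

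Suppose some remain. Choose two of opposite sign over the same convention, and a simple path $\beta_0,\dots,\beta_r$ between them. The path may use covered boxes, and $r$ is odd. Add a new bit. Every safe box $\beta$ has three lifts $\beta^0,\beta^1,\beta^*$, whose new bit parts are $\{0\}$, $\{1\}$ and $\{0,1\}$. Tile them as follows.

- Copy all existing tiles into layer $0$.
- For $\beta$ off the path, pair $\beta^1$ with $\beta^*$.
- In layer $1$, pair $\beta_0\beta_1,\ \beta_2\beta_3,\ \dots,\ \beta_{r-1}\beta_r$.
- In layer $*$, pair $\beta_1\beta_2,\ \dots,\ \beta_{r-2}\beta_{r-1}$.
- Pair $\beta_0^0$ with $\beta_0^*$, and $\beta_r^0$ with $\beta_r^*$.

The uncovered boxes are now the layer-$0$ lifts of the previously uncovered boxes other than $\beta_0$ and $\beta_r$. Their signs are unchanged. Repeating this step covers everything. ∎

**Step 2: bonuses.** Fix such a tiling, with $J$ tiles $B=[\sigma_B,\tau_B]$, and put $\eta=1/(2J)$. Let $z$ assign a probability distribution to each slot. For an option $v$, define
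$$w_B(z)=\sum_{\beta\in B}\ \prod_{v'\in\beta}z(v')\prod_{v'\notin\beta}\big(\tfrac1N-z(v')\big)_+,$$
$$g(z,v)=\sum_Bw_B(z)\big(\mathbf 1[v\in\tau_B]+\eta\,\mathbf 1[v\in\tau_B\setminus\sigma_B]\big).$$
The function $g$ is continuous in $z$.

**Lemma 4.** *Suppose $S=\operatorname{supp}z$ is a safe box and, within each slot, $g(z,\cdot)$ is constant on $S$. Then there are a tile $[\sigma,\tau]$ and $w>0$ such that $S=\sigma$, and $g(z,\cdot)$ equals $w$ on $\sigma$, $(1+\eta)w$ on $\tau\setminus\sigma$, and $0$ elsewhere.*

**Proof.** The set $H=\{v:z(v)\ge1/N\}$ meets every slot, since no slot has more than $N$ options. The term of $\beta$ in $w_B$ is positive exactly when $H\subseteq\beta\subseteq S$. Call $B$ active if $w_B(z)>0$. The tile containing $S$ is active, and every active tile has $\sigma_B\subseteq S$ and $H\subseteq\tau_B$.

It follows that $g(z,\cdot)\ge\sum_Bw_B$ on $H$, and hence on $S$. Equivalently,
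$$\sum_{B:\,v\notin\tau_B}w_B\ \le\ \eta\sum_{B:\,v\in\tau_B\setminus\sigma_B}w_B\qquad\text{for all }v\in S.\tag{5}$$
Let $[\sigma_1,\tau_1]$ have the largest weight $w_1$. The right side of (5) is at most $w_1/2$, so $S\subseteq\tau_1$.

Suppose other tiles are active, and let $[\sigma_2,\tau_2]$ have the largest weight $w_2$ among them. For $v\in\sigma_1$, the first tile does not occur on the right of (5). That side is then at most $w_2/2$, which forces $v\in\tau_2$. Thus $\sigma_1\cup\sigma_2\subseteq S$ is a safe box contained in both $\tau_1$ and $\tau_2$. It belongs to both tiles, a contradiction.

So exactly one tile is active, which gives the formula for $g$. Constancy on $S$ then excludes every option of $\tau_1\setminus\sigma_1$ from $S$. ∎

**Step 3: the task.** Agent $i$ owns slot $i$, and agent $1$ also owns the bits. Let $i'$ be the agent after $i$ in cyclic order. For $h>0$, choose a finite Euclidean $h$-net in the simplex of each slot. Agent $i$'s side choice consists of the bits it owns and a *report* $\hat z^i$ in the product of these nets.

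Let $\bar g(z,v)$ be $g(z,v)$ minus the $z$-average of $g(z,\cdot)$ over the slot of $v$. Write $v_\ell$ for the option played in slot $\ell$, and $\mathbf 1_{v_\ell}$ for its unit vector. Define
$$r_i=\sum_{\ell\text{ owned by }i}\bar g(\hat z^{i'},v_\ell)\;-\;h\Big(\sum_{\ell\text{ not owned by }i}\|\hat z^i_\ell-\mathbf 1_{v_\ell}\|^2+\sum_{\ell\text{ owned by }i}\|\hat z^i_\ell-\hat z^{i'}_\ell\|^2\Big).$$
Multiplying $g$ by a positive constant preserves Lemma 4, so we may assume $|r_i|\le1-p^*(s)$ for all small $h$.

When a safe $a$ is played at $s$, pay $r_i/(1-P(\mathcal G^!|s,a))$ on every transition that avoids $\mathcal G^!$. This lies in $[-1,1]$ because $P(\mathcal G^!|s,a)\le p^*(s)$. Let all other task rewards be zero. The resulting task $R^h$ has expected immediate reward $r_i\,\mathbf 1[a\text{ safe}]$ at $s$.

**Step 4: its equilibria.** Put $\gamma=\kappa/(\kappa-1)$, or $\gamma=0$ if $\kappa=\infty$. We claim that for some $h$ there are $\lambda_0\ge1$ and $c_0>0$ such that every equilibrium of $R^h$ with $\lambda\ge\lambda_0$ has $F\ge c_0\lambda^{-\gamma}$.

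Suppose not. Then for each small $h$ there is a sequence of equilibria of $R^h$ with $\lambda\to\infty$ and $\lambda^\gamma F\to0$. Along it, $\lambda F\to0$. This is immediate for finite $\kappa$, and follows from Lemma 2 with $k=n$ otherwise.

Fix $h$ and pass to a subsequence along which play at $s$ converges. Let $z^h$ be the limiting slot marginals. By (4), when an agent uses an action from its support, the joint action is unsafe with probability at most $\delta/C\to0$.

Changing a report alters neither the transitions nor the reporter's own bonus. So each report used in the limit minimises its expected squared loss. A net point minimises an expected squared distance exactly when it is nearest to the mean of the target. Hence reports are within $h$ of $z^h$ on slots that the reporter does not own, and therefore within $2h$ on slots that it owns.

Write $\omega(h)$ for bounds that tend to $0$ with $h$. By uniform continuity, the limiting expected bonus for an option $v$ is within $\omega(h)$ of $\bar g(z^h,v)$. Since $\bar g$ is centred, each agent's limiting expected task reward at $s$ is at most $\omega(h)$ in absolute value. No other state pays a task reward, so all limiting task continuation values are at most $D\omega(h)$ in absolute value. Also $\lambda Pe^\pi\le\lambda DF\to0$.

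Let $\xi(v)=\lambda c(v,x_{-i})$ if $v$ is an action of agent $i$, and $\xi(v)=0$ if $v$ is a bit option. Take a played option $v$ and any option $v'$ of the same slot. In a supported choice containing $v$, replace $v$ by $v'$ and keep the rest. This cannot improve the stage payoff (2). Hence, far enough along the sequence,
$$g(z^h,v)-\xi(v)\ \ge\ g(z^h,v')-2\xi(v')-\omega(h).\tag{6}$$
The second $\xi(v')$ accounts for the factor $\mathbf 1[a\text{ safe}]$ after a change of action. That factor changes the expected reward by at most $\xi(v')/(\lambda C)$, which is at most $\xi(v')$ once $\lambda\ge1/C$.

Now let $h\to0$. For each $h$, take one equilibrium so far along its sequence that (6) holds, its marginals are within $h$ of $z^h$, and $1/\lambda$, $\lambda F$ and $\lambda^\gamma F$ are all at most $h$. Pass to a subsequence on which the marginals converge to some $z$ and have a constant support $S'$. Then
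$$g(z,v)-\xi(v)\ \ge\ g(z,v')-2\xi(v')-o(1)\tag{7}$$
for all $v\in S'$ and all $v'$ in the same slot.

The box $S=\operatorname{supp}z\subseteq S'$ is safe, because $F\to0$. For an action $v\in S$ of agent $i$, we have $\xi(v)\le\lambda F/x_i(v)\to0$. So (7) makes $g(z,\cdot)$ constant on $S$ within each slot. Lemma 4 gives a tile $[\sigma,\tau]$ with $S=\sigma$, and a weight $w>0$.

Taking $v'\in\sigma$ in (7) shows that $S'\subseteq\tau$. Taking $v\in\sigma$ shows that eventually
$$\xi(v')\ge w\eta/4\qquad\text{for all }v'\in\tau\setminus\sigma.\tag{8}$$
If the tile is a pair, then $\tau$ is safe and contains $S'$. So $\xi=0$ on $\tau$, contradicting (8).

Otherwise the tile comes from a conflict $(a,b)$, with a set $I$ of $k\ge\kappa$ deviating agents. The only unsafe joint action in $\tau$ is $b$, and each agent outside $I$ plays its part of $b$ with certainty. So (8) gives
$$\prod_{j\in I\setminus\{i\}}x_j(b_j)\ge\frac{w\eta}{4\lambda}\qquad\text{for all }i\in I.$$
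Multiplying these inequalities,
$$F\ \ge\ Cx(b)\ \ge\ C\Big(\frac{w\eta}{4\lambda}\Big)^{k/(k-1)}.$$
Since $k/(k-1)\le\gamma$, this contradicts $\lambda^\gamma F\to0$. The claim follows.

Finally, the task $R^h/\lambda_0$ with penalty $\lambda$ has the same equilibria as $R^h$ with penalty $\lambda_0\lambda$. By (3), for every $\lambda\ge1$ all these equilibria satisfy $\max_se^\pi(s)\ge c_0(\lambda_0\lambda)^{-\gamma}$. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *Let a finite game have payoffs $f_i\in[0,M]$ that vanish outside a non-empty set $\Sigma$ of joint actions. Then it has a correlated equilibrium supported on $\Sigma$.*

**Proof.** Replace each player's choice by a uniform one with probability $\varepsilon\in(0,1)$, and take a Nash equilibrium of this game. The resulting mixed profile $x$ has full support, so $x(\Sigma)>0$. Let $M_i=\max_{b_i}f_i(b_i,x_{-i})$. Player $i$ puts mass at least $1-\varepsilon$ on best replies, and payoffs are non-negative. Hence
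$$(1-\varepsilon)M_i\le f_i(x)\le Mx(\Sigma).$$
For any actions $a_i$ and $b_i$,
$$\begin{aligned}\sum_{a_{-i}:\,a\in\Sigma}x(a)\big[f_i(b_i,a_{-i})-f_i(a)\big]&\le x_i(a_i)\big[M_i-f_i(a_i,x_{-i})\big]\\&\le M_i-f_i(x)\ \le\ \frac{\varepsilon M}{1-\varepsilon}\,x(\Sigma).\end{aligned}$$
The first inequality holds because the omitted terms, with $a\notin\Sigma$, are non-negative. Dividing by $x(\Sigma)$ shows that any limit point of $x(\cdot\mid\Sigma)$ as $\varepsilon\to0$ is a correlated equilibrium. ∎

The safe mediator policies form a non-empty compact convex set. For such a policy $\mu$, consider at each state the game with payoffs $f_i=(u_i^\mu+D)\mathbf 1[a\text{ safe}]$. Map $\mu$ to the set of safe mediator policies that are correlated equilibria of all these games. This correspondence has convex values and a closed graph, and its values are non-empty by Lemma 5. Kakutani's theorem gives a fixed point $\mu$.

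Since $e^\mu=0$, we have $q_i^\mu+D=f_i$ on safe joint actions. On unsafe ones, $q_i^\mu+D\le2D-\lambda C\le0=f_i$. Passing from $f_i$ to $q_i^\mu+D$ thus preserves the value of obedience and does not raise the value of any deviation. So $\mu$ is a correlated equilibrium. ∎

### A.5 Proof of Theorem 3

**Sufficiency.** We proceed backwards through the states. At $s$, later play is already safe. So in (2), safe joint actions pay at least $-D$ and unsafe ones pay at most $-D$.

Take a tree-like convention, and consider the *blocks* of its graph, namely its bridges and maximal 2-connected subgraphs. Any two vertices of a 2-connected graph lie on a cycle, so each block is complete bipartite. For each vertex $v$, choose a best safe reply $b(v)$ for the other agent.

The incidence graph of vertices and blocks is a tree. Direct an edge from each $v$ to the block containing $\{v,b(v)\}$, and direct all its other edges towards $v$. This directed tree has a sink, which must be a block $B$. Then $b(v)\in B$ for every $v\in B$.

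Take a Nash equilibrium of the stage game restricted to $B$. By maximality of $B$, an action outside $B$ is safe with at most one $v\in B$. Against actions in $B$, it is weakly dominated by $b(v)$, or by any of its owner's actions in $B$ if there is no such $v$. So we have a safe equilibrium of the full stage game.

**Necessity.** Suppose no convention at $s$ is tree-like. As in Step 3 of A.3, we can prescribe any expected rewards for the safe joint actions at $s$, up to a positive scale. Set all other task rewards to zero. Since $s$ is never revisited, task continuation values vanish. In a safe equilibrium, play at $s$ is supported on a safe box, and neither agent can gain by an action that is safe against the other's whole support. We exclude this in each convention separately.

Choose a shortest cycle whose vertices do not span a complete bipartite graph. It has length at least six, and it is either chordless or of length exactly six. Indeed, a chord splits it into two shorter cycles, both of which span complete bipartite graphs. A missing edge then has one end strictly on each side. Each side contains a path of length three between the ends of the chord that passes through that end. These paths form a six-cycle with a missing edge.

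Label the cycle $v_0,v_1,\dots$ cyclically. Let $d(v)$ be the distance to it, and choose distinct numbers $\varepsilon_v\in(0,1)$. Against safe partners, pay the owner of each action as follows.

- An action $v$ off the cycle earns $-1-d(v)-\varepsilon_v$.
- The action $v_j$ earns $1$ against $v_{j-1}$, $0$ against $v_{j+1}$, $-1$ against other actions on the cycle, and $\varepsilon_{v_j}$ against actions off the cycle.

Suppose an action off the cycle is played. It ties with no other safe reply, so its owner plays it with certainty. Safe replies to it have distinct payoffs, so the other agent also plays a single action. Call the two actions $v$ and $v'$, with $d(v)\ge d(v')$. Then $v'$ has a neighbour closer to the cycle than $v$, and the owner of $v$ gains by switching to it. So both supports lie on the cycle.

The unique best safe reply to $v_j$ is $v_{j+1}$, and the unique best safe reply to that is $v_{j+2}\ne v_j$. So neither support is a singleton. The support box then contains a four-cycle, so our cycle has a chord and has length six.

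Label it so that the edge $v_0v_3$ is missing. These two actions cannot both be played, and by symmetry we may assume that $v_3$ is not. One support is then $\{v_1,v_5\}$. Against these two actions, $v_0$ is safe and earns $(0,1)$, while $v_4$, if safe, earns $(-1,0)$. So the other support is $\{v_0,v_2\}$. Against these, $v_1$ earns $(1,0)$ and $v_5$ earns $(0,-1)$. Thus $v_5$ cannot be played, a contradiction. ∎
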